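# Certifying the Worst Task in Class-Incremental Learning: Sample and Memory Bounds for Linear Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-certified continual learner bounds its risk on every task it has seen. We ask how small the largest of these bounds can be as classes accumulate. Consider $T$ tasks, each bringing one new class, and assume that a linear head on fixed $d$-dimensional features separates all the classes. The predictor may name $L$ labels, or receive $\log_2 L$ bits about the task, so that $L=1$ is ordinary class-incremental learning. For every fixed $L$, with $d\ge10$ and $T>L$, we prove that the minimax expected worst-task risk from $n$ examples per task has order $\min\{1,dT^{1/L}/n\}$. A sample compression algorithm attains and certifies this rate. Even with unlimited data, a one-pass learner needs $\Omega(dT^{1+1/L}/\varepsilon)$ bits of memory to reach a small worst-task risk $\varepsilon$, and that many stored examples suffice. For $L=1$, memory is thus quadratic in the number of classes. Both results also hold at a small enough margin $\gamma$, with $\gamma^{-2}$ in place of $d$. If each class is separable from the union of the others by a class of VC dimension $d$, a single label achieves $O((d+\log T)/n)$.

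## 1 INTRODUCTION

A continual learner receives tasks one after another and should remain accurate on all of them. Comeau, Bazinet, Germain and Subakan (2025) made this requirement checkable. Their Continual Pick-to-Learn algorithm (CoP2L) returns one risk certificate per task. Their proof conditions on the data of the other tasks, so a task pays for the examples picked from it and not for those picked elsewhere.

That theorem does not say how small the certificates can be made. Their main experiments train heads on frozen features, and the certificates are much tighter when the task is known at test time than when it is not. Is this a weakness of the algorithm, or must some task suffer as new classes arrive?

Counting parameters suggests that no task needs to suffer. A linear head has $d$ parameters per class, and with $n$ examples per class its *average* risk is about $d/n$. We show that the *worst* task behaves very differently, for every algorithm, and that a little task information removes most of the difference. Our contributions are the following.

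(1) We give a peeling algorithm that turns any stable compression method, including Pick-to-Learn, into $L$ heads with a certificate for every task. The certificates hold for arbitrary distributions. If the method picks at most $\kappa$ examples per task on average, on every subset of tasks, then no task is charged more than $\kappa T^{1/L}$ picks (Theorem 3.1).

(2) For one-class tasks separable by a linear head, and fixed $L$, the resulting rate $dT^{1/L}/n$ is optimal among all learners (Theorem 4.1). Thus $b$ bits of task identity reduce the factor $T$ to $T^{2^{-b}}$.

(3) Under the same assumptions, one-pass learning requires $\Omega(dT^{1+1/L}/\varepsilon)$ bits, even when each task's distribution is revealed exactly (Theorem 4.2). Storing random examples matches this bound on our hard instances, up to a logarithmic factor.

(4) The dependence on $T$ is governed by how the classes are separated (Section 5). For one-class tasks and fixed $L$, the rates are as follows, each capped at a constant.

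| Classes are separable by | Expected worst-task risk |
|---|---|
| one-versus-all classifiers | $O((d+\log T)/n)$ |
| a linear head (largest score wins) | $\Theta(dT^{1/L}/n)$ |
| one linear classifier per pair | $\Theta(dT/n)$ |

### 1.1 Related Work

**Class-incremental learning.** Van de Ven et al. (2022) distinguish the task-incremental and class-incremental settings. Kim et al. (2022) decompose the latter into within-task prediction and task identification. Peng et al. (2026) bound the error of replay averaged over tasks, and Tamajo et al. (2026) study uneven forgetting through the training dynamics. Our lower bounds concern the worst task and apply to every training method.

**Memory bounds.** Knoblauch et al. (2020) show that optimal continual learning needs a form of perfect memory. The closest work to ours is by Chen, Papadimitriou and Peng (2022). They construct a binary class of VC dimension $O(D)$ on $b$-bit inputs that requires $\Omega(TDb/\varepsilon)$ bits. A head has $dT$ parameters, so our case $L=1$ has the same form, without the factor $b$. The new points are that it holds for linear heads on tasks with disjoint labels, and that we find the exponent for every $L$. We borrow their device of hiding a point of one task within another task, and nest it $L$ times.

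**Learning several distributions.** The personalized algorithm of Blum et al. (2017) repeatedly trains on the remaining distributions and retires those it serves well. Our algorithm uses this loop. Their learner requests more data from the survivors. Ours cannot, and progresses because the head shrinks. Haghtalab et al. (2025) obtain a related exponent from a different resource, namely rounds of adaptive sampling. List prediction for a single distribution is studied by Charikar and Pabbaraju (2023). Daniely et al. (2012) show that one-versus-all and linear heads have essentially the same estimation error on average.

**Sample compression.** Pick-to-Learn is due to Paccagnan et al. (2023). Our certificate combines the conditioning of Comeau et al. with the stable compression argument of Bousquet et al. (2020); see also Hanneke and Kontorovich (2021).

## 2 BACKGROUND

**Continual learning.** Task $t\in[T]$ is a distribution $\mathcal D_t$ on $\mathcal X\times\mathcal Y_t$. The label sets are disjoint and have $\nu$ elements each. The samples $S_t\sim\mathcal D_t^n$ are independent. An *$L$-list predictor* $F$ maps each input to at most $L$ labels, and its risk on task $t$ is
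$$\mathcal L_t(F)=\Pr_{(x,y)\sim\mathcal D_t}\big(y\notin F(x)\big).$$
A classifier is a $1$-list predictor. The *worst-task risk* is $\max_t\mathcal L_t(F)$. We assume measurability throughout. The constants $c_L,C_L>0$ depend only on $L$ and may change between statements.

**Task identity.** Alternatively, the learner may divide the tasks into $L$ groups, train one classifier per group, and be told the group at test time. This uses $\log_2L$ bits of task identity. Listing the answers of the $L$ classifiers gives an $L$-list predictor whose risks are no larger. We prove the upper bounds for groups and the lower bounds for lists, so our results hold in both models.

**Linear heads.** We call the tasks *$\Delta$-separable* in either of two models. In each, there must be vectors $(w_y)$ satisfying the stated inequality for almost every example $(x,y)$ of every task and all labels $y'\ne y$.

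- *Dimension model:* $x\in\mathbb R^d$, $\langle w_y-w_{y'},x\rangle>0$, and $\Delta=d$.
- *Margin model:* the dimension is arbitrary, $\|x\|,\|w_y\|\le1$, $\langle w_y-w_{y'},x\rangle\ge\gamma$, and $\Delta=\gamma^{-2}$.

**Stable compression.** Given a set $A$ of tasks and a sequence $S$ of their examples, a *picker* returns a classifier $f_{A,S}$ and a subsequence $C\subseteq S$ of picks. It is *stable* if

1. $f_{A,S}$ is correct on $S\setminus C$, and
2. $f_{A,S'}=f_{A,S}$ for every subsequence $S'$ with $C\subseteq S'\subseteq S$.

It has *rate* $\kappa$ on the given tasks if, almost surely, $|C|\le\kappa|A|$ for every $A$.

Pick-to-Learn is stable for any architecture when its randomness is fixed, ties are broken by position, and it runs until the unpicked examples are correct. Indeed, deleting unpicked examples does not change the run. The next lemma is standard (Crammer and Singer, 2003; Daniely and Shalev-Shwartz, 2014). Appendix B recalls its proof.

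**Lemma 2.1.** *In both models there is a stable picker that has rate $2\nu\Delta$ on all $\Delta$-separable tasks.*

## 3 SAMPLE COMPRESSION FOR THE WORST TASK

A picker of rate $\kappa$ may take all its $\kappa T$ picks from one task. However, only a few tasks can be charged far more than the average. A head for those tasks alone has fewer classes and needs fewer picks. Algorithm 1 repeats this step.

> **Algorithm 1: Pick and peel**
>
> **Input:** samples $S_1,\dots,S_T$, an integer $L\le n$, a stable picker.
>
> 1. Cut $L$ disjoint chunks of size $\lfloor n/L\rfloor$ from each sample. Set $A_1=[T]$.
> 2. For $i=1,\dots,L$, as long as $A_i\neq\emptyset$:
>    - Run the picker on the $i$-th chunks of the tasks in $A_i$, obtaining $f_i$.
>    - Let $k_{i,t}$ count the picks from task $t$, and let $\bar k_i$ be the average over $A_i$.
>    - Retire every $t\in A_i$ with $k_{i,t}\le T^{1/L}\bar k_i$, recording $i(t)=i$ and $k_t=k_{i,t}$.
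>    - Let $A_{i+1}$ be the remaining tasks.
> 3. Return the heads $f_i$, the groups $i(t)$, and the list $F(x)=\{f_i(x)\}_i$.

**Theorem 3.1.** *For any task distributions and any stable picker, Algorithm 1 retires every task. For any $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\forall t\in[T]:\qquad \mathcal L_t(F)\le\mathcal L_t(f_{i(t)})\le\frac{9k_t+4\ln(2LT/\delta)}{\lfloor n/L\rfloor}.$$
*If the picker has rate $\kappa$, then $k_t\le\kappa T^{1/L}$ for every $t$.*

The proof is in Appendix B. The certificate is computed from the pick counts, with no validation set. For $\Delta$-separable tasks, Lemma 2.1 and integration over $\delta$ give
$$\mathbb E\max_t\mathcal L_t(f_{i(t)})\le\frac{18\nu\Delta T^{1/L}+4\ln(2LT)+4}{\lfloor n/L\rfloor}.\tag{1}$$
For $L=\lceil\log_2T\rceil$ we have $T^{1/L}\le2$. About $\log_2\log_2T$ bits of task identity therefore leave only logarithmic dependence on $T$.

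## 4 LIMITS OF CLASS-INCREMENTAL LEARNING

In this section each task has one class. We fix $L$ and assume $T\ge L+1$ and $\Delta\ge\Delta_L$. Here $\Delta_L=10$ in the dimension model, and $\Delta_L$ depends only on $L$ in the margin model. The learner may output any $L$-list predictor, linear or not.

### 4.1 Sample size

**Theorem 4.1.** *Under these assumptions, for every $n\ge1$,*
$$c_L\min\Big\{1,\frac{\Delta T^{1/L}}n\Big\}\le\inf_{\text{learners}}\ \sup_{\Delta\text{-separable tasks}}\mathbb E\max_t\mathcal L_t(F)\le C_L\min\Big\{1,\frac{\Delta T^{1/L}}n\Big\}.$$
*The learner may use all samples jointly. In the dimension model, the lower bound can be taken to be*
$$\frac1{4(L+1)}\min\Big\{1,\frac{dT^{1/L}}{120(L+1)n}\Big\}.$$

The proof is in Appendices C and D. The classes form a tree of depth $L$ with about $T^{1/L}$ children per node. Each child spends its own $d$ parameters to hide about $d$ pieces of its parent. The parent can locate these pieces only from its own sample. When it fails to, the $L+1$ classes along a path become indistinguishable, and a list must omit one.

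For $L=1$, the expected worst-task risk can be as large as $1/8$ whenever $n\le dT/240$. This limits every valid certificate, including those of CoP2L. On the same tasks, the certificates of Theorem 3.1 average to $O((d+\ln(T/\delta))/n)$. Average accuracy does not reveal the failure.

### 4.2 Memory

One might hope to avoid this cost by seeing abundant data and retaining a well-chosen summary. A *one-pass learner with $M$ bits* receives the tasks in order. During task $t$ it knows $t$ and $\mathcal D_t$ exactly and has unlimited workspace, but it carries only $M$ bits forward. Its predictor is determined by its final state. A random string, independent of the tasks, is available throughout for free.

**Theorem 4.2.** *Under the assumptions of this section, let $0<\varepsilon\le1/(4(L+1))$. There is a finite input set $\mathcal X_0$ with $\log|\mathcal X_0|\le C_L\log(\Delta T/\varepsilon)$ for which the following holds. Every one-pass learner with expected worst-task risk at most $\varepsilon$ on all $\Delta$-separable task sequences over $\mathcal X_0$ has*
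$$M\ge c_L\,\frac{\Delta\,T^{1+1/L}}{\varepsilon}.$$
*Conversely, storing $\lceil C_L\Delta T^{1/L}/\varepsilon\rceil$ random examples per task and running Algorithm 1 achieves expected worst-task risk at most $\varepsilon$ on all $\Delta$-separable tasks.*

The proof is in Appendix E. When a class arrives, the learner cannot tell whether later classes will surround it, or where. It must prepare for every possibility. In particular, no fixed number of bits per class suffices for any fixed $L$, even at constant dimension or constant margin.

## 5 OTHER FORMS OF SEPARATION

We keep one class per task. The tasks are *one-versus-all separable* by $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ if, for each $t$, some member of $\mathcal H$ equals $1$ almost surely on task $t$ and $0$ almost surely on every other task.

The false positives of $T$ learned detectors could still all fall on one class. We prevent this by giving that class priority. The ordering follows the smallest-last rule of Matula and Beck (1983).

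> **Algorithm 2: Ordered detectors**
>
> 1. Cut two disjoint halves of size $n'=\lfloor n/2\rfloor$ from each sample. From the first halves, learn a detector $h_s:\mathcal X\to\{0,1\}$ for each class $s$.
> 2. For $t\in A\subseteq[T]$, define $E_t(A)=\{x:h_t(x)=0\text{ or }h_s(x)=1\text{ for some }s\in A\setminus\{t\}\}$.
> 3. Start from $A=[T]$. Repeatedly remove the $t\in A$ whose second half has the smallest fraction in $E_t(A)$, breaking ties by index. Call that fraction $\hat e_t$.
> 4. Let $f(x)$ be the class removed last among those whose detector fires, or any class if none fires.

**Theorem 5.1.** *Let $n\ge2$, $\delta\in(0,1]$ and $U_t=\min\{1,\,2\hat e_t+2\ln(4T^2/\delta)/n'\}$. For any distributions and any method of learning the detectors, with probability at least $1-\delta$, we have $\mathcal L_t(f)\le U_t$ for all $t$. If the tasks are one-versus-all separable by a class of VC dimension $d\ge1$, the detectors can be learned so that, with probability at least $1-\delta$,*
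$$\forall t\in[T]:\qquad\mathcal L_t(f)\le U_t\le C\,\frac{d+\ln(T/\delta)}n,$$
*where $C$ is a universal constant.*

At the other extreme, call the tasks *pairwise separable* in $\mathbb R^d$ if each pair is strictly separated, almost surely, by some hyperplane through the origin. Lists of fixed size then do not improve the exponent.

**Theorem 5.2.** *Fix $L$, and let $d\ge9$ and $T\ge(L+1)^2$. Over pairwise separable tasks, the minimax expected worst-task risk of $L$-list predictors lies between $c_L\min\{1,dT/n\}$ and $C_L\min\{1,dT/n\}$.*

Both proofs are in Appendix F.

## 6 CONCLUSION

For classes separable by a linear head and fixed $L$, protecting every task costs a factor $T^{1/L}$ in data and in memory per class. Sample compression attains this factor and certifies the result. The lower bounds are worst-case statements, and we do not claim that benchmarks attain them. Our bounds do not match in their dependence on $L$; the constant in the memory bound decays exponentially. The sharp rates for nonseparable tasks remain open.

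---

# Supplementary Materials

## A Table of symbols

| Symbol | Definition |
|---|---|
| $T,\ n,\ \nu$ | Number of tasks, examples per task, classes per task |
| $L$ | List size, or number of groups |
| $\Delta$ | Dimension $d$, or inverse squared margin $\gamma^{-2}$ |
| $M$ | Bits carried between tasks |
| $B$ | Branching factor $\lfloor(T/(L+1))^{1/L}\rfloor$ |
| $m,\ N$ | Number of copies of a forest, number of possible tags |
| $w\preceq u$ | Node $w$ is $u$ or an ancestor of $u$ |

For $T\ge L+1$ we have $(L+1)B^L\le T$. Since $(L+1)^{1/L}\le2$, we also have $B\ge T^{1/L}/4$.

## B Proofs of Lemma 2.1 and Theorem 3.1

*Proof of Lemma 2.1.* Only the $\nu|A|$ labels of the tasks in $A$ are used. If no head strictly separates $S$, set $C=S$ and return any classifier. Otherwise proceed as follows.

In the dimension model, minimize $\sum_y\|w_y\|^2$ subject to $\langle w_y-w_{y'},x\rangle\ge1$ for all $(x,y)\in S$ and $y'\ne y$. By the optimality conditions, the unique solution is a nonnegative combination of the normals of tight constraints. By Carathéodory's theorem, $d\nu|A|$ of them suffice. Pick the examples that define them. The same optimality conditions hold for every subsequence containing the picks, so the picker is stable.

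In the margin model, start from zero. While possible, take the first example and the first $y'\ne y$ with $\langle w_y-w_{y'},x\rangle\le0$. Add $x$ to $w_y$ and subtract it from $w_{y'}$. Pick the examples used. Deleting other examples does not change the run.

After $j$ updates, the head has squared Frobenius norm at most $2j$. Its inner product with the separating head, restricted to these labels, is at least $j\gamma$. The latter head has squared norm at most $\nu|A|$. Cauchy–Schwarz gives $j\le2\nu|A|/\gamma^2$. ∎

*Proof of Theorem 3.1.* If $A_{i+1}$ is nonempty, each of its tasks has more than $T^{1/L}$ times the average number of picks. Thus $|A_{i+1}|<|A_i|/T^{1/L}$, and no task survives $L$ rounds. The bound on $k_t$ follows from $\bar k_i\le\kappa$.

Put $n'=\lfloor n/L\rfloor$, $\lambda=\ln(2LT/\delta)$ and $\varepsilon_k=(9k+4\lambda)/n'$. Fix $i$ and $t$. Condition on all earlier chunks and on the $i$-th chunks of the other tasks. This fixes $A_i$, and we suppose $t\in A_i$. We claim that, for each $k\ge0$,
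$$\Pr\big(k_{i,t}=k,\ \mathcal L_t(f_i)>\varepsilon_k\big)\le4^ke^{-\varepsilon_kn'/4}\le2^{-k}e^{-\lambda}.\tag{2}$$
If $2k>n'$, then $\varepsilon_k>1$ and the event is empty. If $k=0$, the head equals the one computed without the chunk of task $t$, and it is correct on that independent chunk. The probability is at most $e^{-\varepsilon_0n'}$.

Otherwise, split the chunk into $2k$ fixed blocks of size at least $\lfloor n'/2k\rfloor$. On the event in (2), some $k$ blocks contain all picks from task $t$. By stability, deleting the other $k$ blocks leaves the head unchanged, and the head is correct on them. They hold at least $n'/4$ examples.

For a fixed choice of blocks, the head computed after deletion is independent of the deleted examples. It has risk above $\varepsilon_k$ and is correct on all of them with probability at most $e^{-\varepsilon_kn'/4}$. There are at most $4^k$ choices, which proves (2). Summing over $k$, $i$ and $t$ gives a failure probability of at most $2LTe^{-\lambda}=\delta$. ∎

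## C A family of separable tasks

Take a finite forest whose leaves all have the same depth, at most $L+1$. Write $|w|$ for the depth of a node, with roots at depth $0$. Each node has a *tag* $s_w\in[N]$. A *point* is a pair $(u,a)$, where $u$ is a leaf and $a\in[N]$.

Node $w$ *accepts* $(u,a)$ if $w\preceq u$ and either $w$ is a root or $a\ne s_w$. Let $\mathcal C$ be a set of nodes of depth at most $L$ that contains the roots and is closed under taking parents. The *owner* of a point is the deepest $v\in\mathcal C$ such that every $w\preceq v$ accepts it. We use one consequence of this definition:

> **(∗)** If all tags are distinct, $v\in\mathcal C$, $w$ is a child of $v$, and $w\preceq u$, then $v$ owns $(u,s_w)$.

Now take $m$ disjoint copies of the forest, each with its own tags and its own set $\mathcal C$. Assign the nodes of these sets to classes, giving each class at most one node per copy. Label each point by the class of its owner. Finally, give each of the $T$ classes one extra point, its *anchor*.

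**Lemma C.1.** *For $\Delta\ge\Delta_L$, there are an integer $m\ge c_L\Delta$ and a feature map under which every such labeling is $\Delta$-separable. The integer $m$ depends only on $\Delta$ and $L$. The map does not depend on the tags, the sets $\mathcal C$ or the assignment. In the dimension model, $m=\lfloor d/5\rfloor-1\ge d/15$.*

*Proof.* Consider one copy. Suppose each node has a function $\varphi_w$, linear in the features, with
$$\varphi_w\in[\tfrac14,H]\ \text{ where $w$ accepts},\qquad\varphi_w\le-\tfrac12\ \text{ elsewhere}.\tag{3}$$
Put $\mu=1/(1+4H)$, and give $v\in\mathcal C$ the score $\Phi_v=\sum_{w\preceq v}\mu^{|w|}\varphi_w$.

Let $o$ own a point. Every term of $\Phi_o$ is positive there, and $\Phi_o\ge1/4$. If $v$ is a strict ancestor of $o$, then $\Phi_o-\Phi_v\ge\mu^L/4$.

For any other $v\ne o$, let $w$ be the shallowest node with $w\preceq v$ and $w\not\preceq o$. This node rejects the point, since otherwise it would be the owner or an ancestor of the owner. The terms of $\Phi_v$ from $w$ onward sum to at most
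$$\mu^{|w|}\Big(-\frac12+\frac{H\mu}{1-\mu}\Big)=-\frac{\mu^{|w|}}4.$$
The earlier terms also occur in $\Phi_o$. So again $\Phi_o-\Phi_v\ge\mu^L/4$.

Place the copies in orthogonal coordinate blocks. A class uses the score of its node in each block, and zero if it has no node there. The anchors form one more block, built from a forest of $T$ isolated roots. It remains to arrange (3).

*Dimension model.* Number the roots, and the children of each node, by digits in $[D]$ for some $D$. Let $Q=8DN$. A node with digits $e_0,\dots,e_k$ has position $z(w)=\sum_ie_iQ^{-i}$. The digits after depth $k$ contribute at most $2DQ^{-k-1}$. Hence $Q^{|w|}|z(u)-z(w)|$ is at most $1/(4N)$ if $w\preceq u$, and at least $1/2$ otherwise. Define
$$\varphi_w(u,a)=(a-s_w)^2-\tfrac12-4N^2Q^{2|w|}\big(z(u)-z(w)\big)^2,$$
reading $s_w$ as $0$ for roots. This satisfies (3) with $H=N^2$. It is linear in the five features $(1,a,a^2,z(u),z(u)^2)$, so dimension $5(m+1)$ suffices.

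*Margin model.* Using orthonormal vectors, map $(u,a)$ to $\mathbf e_0+\sum_{w\preceq u}(\mathbf e_w+\mathbf e_{w,a})$. Its squared norm is at most $2L+5$. Let $\varphi_w$ have weight vector $-\mathbf e_0/2+\mathbf e_w-\mathbf e_{w,s_w}$, omitting the last term for roots. Then (3) holds with $H=1/2$, so $\mu=1/3$. Each score has a weight vector of norm at most $9/4$ per block. After normalization, the margin is at least
$$\frac{3^{-L}}{9\sqrt{(m+1)(2L+5)}}.$$
Choose the largest $m$ for which this is at least $\gamma$. ∎

In Appendices D and E, tags are independent and uniform. If the copies have $V$ nodes in total, we take $N=2(L+1)V^2$. Two tags then coincide with probability at most $\zeta=1/(4(L+1))$.

## D Proof of Theorem 4.1

The upper bound follows from (1) and $\ln T\le LT^{1/L}$. It is trivial when $n<L$.

For the lower bound, use $m$ copies of the complete $B$-ary tree of depth $L+1$. Each node of depth at most $L$ defines one class, shared across the copies. There are at most $T$ such classes, and any remaining class is supported on its anchor. Set
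$$q=\min\Big\{1,\frac{mB}{2(L+1)n}\Big\}.$$
With probability $1-q$, the class of node $v$ outputs its anchor. Otherwise it chooses a uniform copy and a uniform leaf $u$ below $v$. It outputs $(u,s_w)$, where $w$ is the child of $v$ toward $u$. By (∗) and Lemma C.1, the tasks are $\Delta$-separable whenever all tags are distinct.

Run any learner on these random tasks. Independently, choose a uniform copy and a uniform path $v_0,\dots,v_{L+1}=u$ in it. Let $t_k$ be the class of $v_k$, and let $a$ be a fresh uniform tag.

The tag of $v_{k+1}$ is used only by class $t_k$. Its sample uses that tag with probability at most $nq/(mB)\le1/(2(L+1))$. When the tag is not used, it remains uniform and independent of the learner's output. Therefore
$$\Pr\big(t_k\notin F(u,s_{v_{k+1}})\big)\ge\Pr\big(t_k\notin F(u,a)\big)-\frac1{2(L+1)}.$$
The list $F(u,a)$ omits at least one of $t_0,\dots,t_L$. Summing gives
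$$\sum_{k=0}^L\Pr\big(t_k\notin F(u,s_{v_{k+1}})\big)\ge\frac12.\tag{4}$$

Let $X$ be the risk contributed by points other than anchors, averaged first over the classes of each depth and then over the $L+1$ depths. We have $X\le q$ and $X\le\max_t\mathcal L_t(F)$. By (4), $\mathbb EX\ge q/(2(L+1))$.

Tag collisions contribute at most $q\zeta$ to this expectation. So some choice of distinct tags has $\mathbb E\max_t\mathcal L_t(F)\ge q/(4(L+1))$. The bounds on $m$ and $B$ give both forms of the claim. ∎

## E Proof of Theorem 4.2

The upper bound follows from (1). The lower bound is an induction in the style of round elimination (Miltersen et al., 1998). It uses the following consequence of the chain rule, with information measured in nats.

**Lemma E.1.** *Let $(\sigma_x)_{x\in U}$ be finitely many independent variables, and let $W$ be an $M$-bit function of them. Let $O\subseteq U$ be an independent random set containing each element independently with probability $1-p$. Then*
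$$\sum_{x\in U}\mathbb E_O\,I\big(\sigma_x;W,\sigma_{O\setminus\{x\}}\big)\le M/p.$$

*Proof.* Let $g(\tau)$ be the left side when the inclusion probability is $\tau$. It is nondecreasing in $\tau$. By independence, each term also equals $I(\sigma_x;W\mid\sigma_{O\setminus\{x\}})$. Order $U$ by independent uniform times in $[0,1]$. Averaging the chain rule over this order gives $\int_0^1g(\tau)\,d\tau=I(\sigma_U;W)\le M$. Hence $p\,g(1-p)\le M$. ∎

### E.1 The task sequence

Set
$$p=\frac1{4(L+1)},\qquad R=\lfloor p/\varepsilon\rfloor\ge1,\qquad K=mRB^{L+1}.$$
The forest has $B^L$ roots, indexed by $[B]^L$, and depth $L+1$. Each internal node $v$ has children $(v,\rho,b)$, with *direction* $\rho\in[R]$ and *branch* $b\in[B]$. Take $m$ copies, and let $\mathcal X_0$ consist of their points and the anchors. For fixed $L$, its size is polynomial in $\Delta T/\varepsilon$.

Draw the following variables independently:

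- for each node $v$, a uniform pair $\sigma_v=(\rho_v,s_v)\in[R]\times[N]$;
- for each node $v$, a coin $\chi_v$ equal to $1$ with probability $1-p$;
- a uniform root index $G\in[B]^L$.

Let $\Lambda_0$ contain all roots. For $0\le k\le L$, let $\Lambda_{k+1}$ contain the children $w=(v,\rho_v,b)$ such that $v\in\Lambda_k$, $\chi_w=1$, and the root index of $v$ agrees with $G$ in its first $\min\{k+1,L\}$ coordinates. We call these nodes *live*.

The classes arrive in stages $k=0,\dots,L$, with $B^L$ classes per stage. A node of $\Lambda_k$ with root index $g$ and branches $b_1,\dots,b_k$ is assigned to the stage-$k$ class named $(g_{k+1},\dots,g_L,b_1,\dots,b_k)$. Each class thus has at most one node per copy.

To draw from a class, choose a uniform copy. If the class has no node there, output its anchor. Otherwise choose a child $w$ of its node uniformly among all $RB$ children. Descend from $w$ to a leaf $u$, at each node $z$ taking direction $\rho_z$ and a uniform branch. Output $(u,s_w)$.

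Any remaining classes are supported on their anchors and arrive first. Apply (∗) and Lemma C.1 to the live nodes of depth at most $L$. The tasks are $\Delta$-separable whenever all tags are distinct.

The distributions of stage $k$ depend only on $\Lambda_k$, the tags at depth $k+1$, and the directions at depths greater than $k$.

### E.2 What the learner remembers

Condition on the learner's random string. Let $W_k$ be its state after stage $k$, so that $W_{-1}$ is constant.

Independently of the tasks, choose a uniform copy $J$ and uniform branches $\beta_1,\dots,\beta_{L+1}$. Let $v_0$ be root $G$ in copy $J$, and put $v_{k+1}=(v_k,\rho_{v_k},\beta_{k+1})$. Let $\mathcal E_k$ be the event $v_k\in\Lambda_k$. These events are decreasing, and $\Pr(\mathcal E_{L+1})=(1-p)^{L+1}\ge3/4$.

For $0\le k\le L+1$, define
$$Z_k=\Big(W_{k-1},\ \Lambda_k,\ v_k,\ (\rho_v)_{v\in\Lambda_k\setminus\{v_k\}},\ (\sigma_v,\chi_v)_{|v|>k}\Big).$$
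The node $v_k$ determines $G$, $J$ and $\beta_1,\dots,\beta_k$. For $k\le L$, the tuple $Z_k$ determines the distributions of stage $k$, and hence $W_k$. Together with $\rho_{v_k}$ and $\beta_{k+1}$, it determines $Z_{k+1}$ and $\sigma_{v_{k+1}}$.

Let $\sigma'$ be a fresh uniform pair. We measure what $Z_k$ reveals about $\sigma_{v_k}$ by
$$\alpha_k=\sup_{0\le\psi\le1}\Big|\mathbb E\Big[\mathbf 1_{\mathcal E_k}\big(\psi(Z_k,\sigma_{v_k})-\psi(Z_k,\sigma')\big)\Big]\Big|.$$

**Lemma E.2.** *With $\xi=\sqrt{M/(2pK)}$, we have $\alpha_k\le2^k\xi$ for $0\le k\le L+1$.*

*Proof.* By independence, $\alpha_0=0$. It suffices to prove $\alpha_{k+1}\le2\alpha_k+\xi$.

Fix a test $\psi$ for $\alpha_{k+1}$. After averaging over $\beta_{k+1}$ and $\sigma'$, its integrand is $\mathbf 1_{\mathcal E_k}$ times a $[-1,1]$-valued function of $(Z_k,\rho_{v_k})$. Replace the second argument by a fresh uniform direction $\rho'$. This changes the expectation by at most $2\alpha_k$.

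In the modified experiment, $W_k$ is unchanged and the next node is $w=(v_k,\rho',\beta_{k+1})$. Call the resulting tuple $Z'_{k+1}$. We bound the modified expectation by $\xi$.

Let $U$ be the set of all children of $\Lambda_k$, so that $|U|\le K$. Condition on $G_1,\dots,G_k$ and on the node variables at depths at most $k$, which fixes $U$. Condition also on the variables of all other nodes outside $U$. Three facts now hold.

1. The pairs $(\sigma_x)_{x\in U}$ are independent and uniform, and $W_k$ is a function of them. The set $O=\{x\in U:\chi_x=1\}$ is independent of them.
2. The node $w$ is independent of $(\sigma_U,O)$ and equals each $x\in U$ with probability $1/K$. Indeed, it is an injective function of $(J,G_{k+1},\dots,G_L,\beta_1,\dots,\beta_{k+1},\rho')$, which is uniform on $K$ values, and its range contains $U$. The integrand vanishes if $w\notin U$.
3. For fixed $w=x$ and fixed $O$, the liveness indicator is fixed, and $Z'_{k+1}$ is a function of $(W_k,\sigma_{O\setminus\{x\}})$. This is because the modified live set is then fixed and contained in $O$.

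Pinsker's inequality bounds the absolute value of the modified expectation by
$$\frac1K\sum_{x\in U}\mathbb E_O\sqrt{\tfrac12I\big(\sigma_x;W_k,\sigma_{O\setminus\{x\}}\big)}.$$
By Cauchy–Schwarz and Lemma E.1, this is at most $\xi$. ∎

### E.3 Completing the proof

Let $u=v_{L+1}$, and let $t_k$ be the stage-$k$ class named $(G_{k+1},\dots,G_L,\beta_1,\dots,\beta_k)$. Define
$$P=\sum_{k=1}^{L+1}\Pr\big(\mathcal E_{L+1},\ t_{k-1}\notin F(u,s_{v_k})\big).$$

*Lower bound on $P$.* The predictor $F$, the leaf $u$, the class $t_{k-1}$ and the event $\mathcal E_{L+1}$ are determined by $Z_k$, $\rho_{v_k}$ and the later branches. In the $k$-th term, first replace $\sigma_{v_k}$ by a fresh pair, and then restore the direction $\rho_{v_k}$. Each step costs at most $\alpha_k$. The net effect is to replace the queried tag by a fresh uniform tag $a$.

The list $F(u,a)$ omits one of the $L+1$ distinct classes $t_0,\dots,t_L$. Therefore
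$$P\ge\Pr(\mathcal E_{L+1})-2\sum_{k=1}^{L+1}\alpha_k\ge\frac34-2^{L+3}\xi.$$
This holds for every value of the random string, so it also holds after averaging over it.

*Upper bound on $P$.* Fix $G$, all node variables, $F$, and $\beta_1,\dots,\beta_{k-1}$. This fixes the class $t_{k-1}$. In a copy where it has a node $v$, a draw from this class takes direction $\rho_v$ with probability $1/R$. It then descends exactly as the random path does. So the conditional probability of the $k$-th event is at most $R\,\mathcal L_{t_{k-1}}(F)$.

Use the learner's guarantee when the tags are distinct, and the bound $1$ otherwise. This gives
$$P\le(L+1)(R\varepsilon+\zeta)\le\frac12.$$

The two bounds force $\xi\ge2^{-L-5}$, that is,
$$M\ge2p\cdot4^{-L-5}\,mRB^{L+1}.$$
Since $m\ge c_L\Delta$, $R\ge p/(2\varepsilon)$ and $B\ge T^{1/L}/4$, the theorem follows. ∎

## F Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Condition on the detectors, and write $\mathcal D_t(E)$ for the probability that an input of task $t$ lies in $E$.

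For each $t$, imagine running step 3 with the removal of $t$ forbidden. This gives a chain of $T$ sets, from $[T]$ down to $\{t\}$, that does not depend on the second half of $S_t$. The real run follows this chain until it removes $t$, because a minimizer over $A$ that differs from $t$ is also the minimizer over $A\setminus\{t\}$.

Let $\hat e_t(A)$ be the fraction of the second half of $S_t$ in $E_t(A)$, and put $\lambda=\ln(4T^2/\delta)$. Apply Chernoff bounds to all $T$ chains. With probability at least $1-\delta/2$, every set $A$ of the real run and every $t\in A$ satisfy
$$\mathcal D_t(E_t(A))\le2\hat e_t(A)+\frac{2\lambda}{n'},\qquad\hat e_t(A)\le2\mathcal D_t(E_t(A))+\frac{2\lambda}{n'}.\tag{5}$$
If $t$ is removed from $A$, then $f$ predicts $t$ outside $E_t(A)$. The first inequality therefore gives $\mathcal L_t(f)\le U_t$.

For the second claim, we may assume $n'\ge6\ln(4T/\delta)$, as otherwise it follows from $U_t\le1$. We use the theorem of Hanneke (2016). For a class of VC dimension $d$, it provides a learner whose error from $j$ i.i.d. realizable examples is at most $C_0(d+\ln(1/\delta'))/j$ with probability at least $1-\delta'$, where $C_0$ is universal.

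Draw $j=\lfloor n'T/2\rfloor$ uniform task indices. For each, take the next unused example from the first half of that task. Some half runs out with probability at most $Te^{-n'/6}\le\delta/4$. Except on that event, the result coincides with an i.i.d. sample from the uniform mixture of the tasks.

Learn each $h_s$ from this sample, labeling an example $1$ exactly when it comes from task $s$. Take $\delta'=\delta/(4T)$. With probability at least $1-\delta/2$, every $s$ satisfies
$$\sum_t\mathcal D_t\big(h_s\ne\mathbf 1\{t=s\}\big)\le\eta,\qquad\text{where }\eta=\frac{4C_0(d+\ln(4T/\delta))}{n'}.$$
Summing over $s\in A$ gives $\sum_{t\in A}\mathcal D_t(E_t(A))\le|A|\eta$ for every $A$. So at each step some active class has $\mathcal D_t(E_t(A))\le\eta$. By (5), the smallest empirical fraction is at most $2\eta+2\lambda/n'$. Hence $U_t\le4\eta+6\lambda/n'$ for every $t$. ∎

*Proof of Theorem 5.2.* For the upper bound, fit the minimum-norm separator with unit margin to each pair of classes. As in Lemma 2.1, each needs at most $d$ picks. Predict a class that wins all its comparisons, if there is one. The union of the picks defines a stable picker with $k_t\le d(T-1)$. Apply Theorem 3.1 with $L=1$ and integrate over $\delta$.

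For the lower bound, put $r=\lfloor T/(L+1)^2\rfloor$ and $m=\lfloor(d-2)/7\rfloor$. Use the classes $(i,y)$ with $0\le i\le L$ and $y\in[(L+1)r]$. Any other class is supported on an anchor.

A *site* is a triple $(j,\alpha,\beta)\in[m]\times[r]^2$. It is shared by the $L+1$ classes $(i,\alpha+i\beta)$, and each class has at most $mr$ sites. At each of its sites, a class has an independent uniform tag $a\in[N]$, and it puts mass
$$\omega=\min\Big\{\frac1{mr},\ \frac1{2(L+1)n}\Big\}$$
on the point with features $(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2,a)$ in block $j$. Its remaining mass is on its anchor. The anchor of the $t$-th class has features $(1,t)$ in one further block.

Consider two classes $(i,y)$ and $(i',y')$. They share at most one site per block. The polynomial
$$(\alpha+i'\beta-y')^2-(\alpha+i\beta-y)^2$$
vanishes at a shared site. It is at least $1$ at the other sites of the first class, and at most $-1$ at the other sites of the second. If the tags are distinct, adding a small affine function of $a$ in each block separates the shared site too. An affine function separates the two anchors. The tasks are then pairwise separable.

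Each tag is sampled with probability at most $n\omega\le1/(2(L+1))$. By the argument for (4), the expected number of classes missed at each site is at least $1/2$. Choose $N$ so that tags collide with probability at most $1/(4(L+1))$. Collisions then contribute at most $1/4$ to this expectation.

For some distinct tags, the expected sum of the risks is therefore at least $\omega mr^2/4$. Dividing by the $(L+1)^2r$ classes gives
$$\mathbb E\max_t\mathcal L_t(F)\ge\frac{\omega mr}{4(L+1)^2}\ge c_L\min\Big\{1,\frac{dT}n\Big\}.\qquad∎$$
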